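Claude

*Autonomous unpublished manuscript*

# THE PENALTY FUNCTIONS FOR WHICH THE METHOD OF MULTIPLIERS CONVERGES WITHOUT CONVEXITY

**Abstract.** Consider the method of multipliers with a convex differentiable penalty function $\Phi$, a constant penalty parameter, and global minimization of the Augmented Lagrangian. Call $\Phi$ universal if, on every program having an augmented Lagrange multiplier, convex or not, the method converges from every starting point once the parameter is large enough. For three or more constraints, $\Phi$ is universal if and only if $\Phi(u)=\phi(|Au|)$, with $A$ invertible and $\sup_{r>0} r\phi'(r)/\phi(r)<2$. Thus neither the quadratic penalty nor any separable one is universal. For $\Phi(u)=|u|^p/p$, $1<p<2$, convergence follows when the parameter exceeds $2/(2-p)$ times one at which a multiplier exists, and this factor is sharp. For real analytic programs whose localized perturbation function has a regular subgradient, one fixed penalty function permits replacing global minimization by descent to approximate stationary points, provided the parameter is large and the first Augmented Lagrangian value is near the optimal one. No second order condition is used.

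**Key words.** Nonconvex program, multiplier method, nonquadratic penalty, global convergence, Łojasiewicz inequality.

**1. Introduction.** This paper asks which penalty functions make the method of multipliers converge on nonconvex programs. The program is

(P) minimize $f_0(x)$, subject to $x\in C$, $f(x)=0$,

where $f$ takes values in $\mathbb R^m$. Inequality and conic constraints are included by means of slack variables. A penalty function $\Phi$ and a parameter $c>0$ determine the Augmented Lagrangian

$$L_c(x,y)=f_0(x)+(y,f(x))+c\,\Phi(f(x)).$$

The method finds a minimizer $x^k$ of $L_c(\cdot,y^k)$ over $C$, and sets $y^{k+1}=y^k+c\nabla\Phi(f(x^k))$. Hestenes (1969) and Powell (1969) took $\Phi=\frac12|\cdot|^2$, with $|\cdot|$ the euclidean norm. The purpose of the update is to solve (P) without sending $c$ to infinity.

For convex programs, Rockafellar (1976) identified the quadratic method with the proximal point algorithm. Kort and Bertsekas (1976) obtained higher orders of convergence from separable nonquadratic penalties. Luque (1986) used instead the radial penalties $\phi(|u|)$, and proved that $\{y^k\}$ converges whenever a Lagrange multiplier exists. His approach has been continued by Oikonomidis et al. (2023) and by Laude and Patrinos (2023).

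For nonconvex programs the corresponding object is the augmented Lagrange multiplier, a vector $y$ such that $\inf_C L_\rho(\cdot,y)$ equals the optimal value of (P) for some $\rho$ (Rockafellar 1974; Rockafellar and Wets 1998, §11.K). Its existence is necessary for convergence with bounded parameters (Dolgopolik 2024). The convergence theorems known to us require more. They assume second order sufficiency (Bertsekas 1976; Fernández and Solodov 2012; Hang and Sarabi 2023), a noncritical multiplier (Izmailov et al. 2015), or variational convexity (Rockafellar 2023).

Other results change the algorithm. Gasimov (2002) takes subgradient steps in both $y$ and $c$ for a nondifferentiable penalty. Bolte et al. (2018) use proximal steps under a regularity condition on the constraints. Bodard et al. (2025) use the penalties $|u|^p$, $1<p\le2$, and bound the work needed for approximate stationarity, with a regularity condition and growing parameters.

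Sections 2 and 3 set up the duality and the method. Section 4 shows that, for radial penalties with $\sup r\phi'(r)/\phi(r)<2$ and $c$ large, the existence of a multiplier alone implies convergence. No convexity, smoothness or constraint qualification is needed. The proof is short. It rests on the relaxation inequality of Motzkin and Schoenberg (1954), used for subgradient methods by Polyak (1969). The new observation is that the multiplier update is itself a relaxed projection, with relaxation factor close to $r\phi'(r)/\phi(r)$ at worst. For the quadratic penalty it can be a reflection.

Section 5 proves the converse, and with it the main result, theorem 5.3: when $m\ge3$, no other penalty function has this property. For $m\le2$ we do not give a classification. The section also shows that the bound on $c$ in section 4 is sharp for powers.

Section 6 removes global minimization for analytic programs. Under the hypotheses stated there, it suffices to decrease $L_c$ from the previous iterate until a relative stationarity test is met. This covers every strict local minimizer with linearly independent active constraint gradients, however degenerate its Hessian. All estimates of speed in this paper count multiplier updates, not the work spent on the subproblems.

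**2. Duality relations.** Let $C$ be any set, and let $f_0:C\to\mathbb R$ and $f:C\to\mathbb R^m$ be any functions. The perturbation function of (P) is

$$q(u)=\inf\{f_0(x)\mid x\in C,\ f(x)=u\}.$$

The optimal value $\bar f=q(0)$ is always assumed finite. A constraint $h(x)\in K$ is put in this form by adjoining a variable $\xi\in K$ and taking $f=h(x)-\xi$. For inequalities and radial penalties, minimizing over $\xi$ gives the Lagrangian that Luque (1986) defines by perturbation, apart from the way $c$ enters. His componentwise formulas are not used.

A *penalty function* is a convex differentiable $\Phi:\mathbb R^m\to\mathbb R$ which vanishes at $0$ and is positive elsewhere. Its gradient is continuous, $\nabla\Phi(0)=0$, and $(\nabla\Phi(u),u)\ge\Phi(u)$. Its *index* is

$$\sup_{u\ne0}\ (\nabla\Phi(u),u)/\Phi(u).$$

We call $\Phi$ *radial* if $\Phi(u)=\phi(|Au|)$ for an invertible matrix $A$. The index is then $\sup_{r>0}r\phi'(r)/\phi(r)$. Replacing $f$ by $Af$ and $y$ by $A^{-T}y$ changes neither $L_c$ nor the method, so for radial penalties we take $A=I$.

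The function $|u|^p/p$ has index $p$. We shall also use $\Phi_*=\phi_*(|\cdot|)$, where

$$\phi_*(r)=\int_1^{3/2}r^p\,dp=\frac{r^{3/2}-r}{\log r}.$$

The integral shows that $\Phi_*$ is a penalty function of index at most $3/2$. Also

$$\phi_*'(r)\ \ge\ \frac{\phi_*(r)}r\ \ge\ \frac1{2\log(1/r)}\qquad(0<r\le 1/4).\tag{2.1}$$

For $\rho\ge0$ the dual function

$$g_\rho(y)=\inf_{x\in C}L_\rho(x,y)=\inf_u\{q(u)+(y,u)+\rho\Phi(u)\}$$

is concave, upper semicontinuous, and at most $\bar f$. Hence $Y_\rho=\{y\mid g_\rho(y)=\bar f\}$ is closed and convex. A *$\Phi$-multiplier* is an element of some $Y_\rho$. If $\bar x$ solves (P), then $y\in Y_\rho$ means that $(\bar x,y)$ is a saddle point of $L_\rho$.

A vector $w$ is a *regular subgradient* of $q$ at $u$, written $w\in\hat\partial q(u)$, if $q(u)$ is finite and

$$q(u')\ge q(u)+(w,u'-u)+o(|u'-u|).$$

*Definable* will mean globally subanalytic. We use the following facts (van den Dries and Miller 1996).

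(a) Semialgebraic sets, and real analytic functions restricted to compact semialgebraic sets, are definable. So is anything obtained from them by first order formulas.

(b) A definable family of nonempty sets has a definable selection.

(c) A real definable function of $r>0$ is analytic and monotone for small $r$, and has there a convergent Puiseux expansion. If it is bounded, its derivative is $o(1/r)$. If it tends to zero with $r$, it is $O(r^\alpha)$ for some $\alpha>0$.

**Theorem 2.1.** Let $f_0$ be bounded below on $C$. The following conditions on $y$ are equivalent.

(i) $y$ is a $\Phi$-multiplier for some penalty function $\Phi$.

(ii) $-y\in\hat\partial q(0)$.

(iii) $y$ is a $\Phi$-multiplier for some radial $\Phi$ of index at most $3/2$.

If they hold and $q$ is definable, then $y$ is a $\Phi_*$-multiplier, and for some $M$ and $\beta>1$

$$q(u)+(y,u)\ge\bar f-M|u|^\beta\quad\text{for all small }u.\tag{2.2}$$

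Proof. Clearly (iii) implies (i). Since $\Phi(u)=o(|u|)$, (i) implies (ii). Assume (ii), and put

$$\omega(r)=\sup_{0<|u|\le r}\frac{[\bar f-q(u)-(y,u)]^+}{|u|}.$$

This function is nondecreasing and tends to zero with $r$. It is bounded by some $\Omega>0$, because $q$ is bounded below. Whenever $r\omega(r)\le\rho\phi(r)$ for all $r$, one has $y\in Y_\rho$ for the penalty $\phi(|\cdot|)$.

Choose $r_n\downarrow0$, $n\ge1$, with $\omega(r_n)\le2^{-n}\Omega$, and let $r_0=\infty$. Define $\chi$ by $\chi(0)=0$ and $\chi'(t)=\min\{\sqrt t,1\}$. Then $t\chi'(t)\le\frac32\chi(t)$ for $t\ge0$, and $\chi(t)\ge\frac23t$ for $t\ge1$. Set

$$\phi(r)=r^{3/2}+\sum_{n\ge1}2^{-n}r_n\,\chi(r/r_n).$$

The differentiated series converges uniformly, so $\phi(|\cdot|)$ is a penalty function of index at most $3/2$. For $r_n\le r<r_{n-1}$ we have $\phi(r)\ge\frac23 2^{-n}r$ and $\omega(r)\le2^{1-n}\Omega$. Thus $r\omega(r)\le3\Omega\phi(r)$, which proves (iii).

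If $q$ is definable then so is $\omega$, and (c) gives (2.2). By (2.1), $r\omega(r)/\phi_*(r)$ is then bounded near zero. It is bounded elsewhere because $\phi_*(r)/r$ is positive and increasing. QED

**3. The method of multipliers.** Fix $\Phi$ and $c>0$. The method is as follows.

(1) Choose any $y^0\in\mathbb R^m$.

(2) Given $y^k$, find $x^k\in C$ with $L_c(x^k,y^k)=g_c(y^k)$, and put $u^k=f(x^k)$.

(3) Set $y^{k+1}=y^k+c\nabla\Phi(u^k)$, and return to (2).

Step (2) can be carried out, for instance, when $C$ is compact and the data are continuous. It may have several solutions, and our convergence statements apply to every sequence so generated. If $u^k=0$, then $x^k$ is optimal and $y^k\in Y_c$, and we say that the method terminates.

In step (2), $q(u^k)=f_0(x^k)$ and $u^k$ minimizes $q+(y^k,\cdot)+c\Phi$. Therefore

$$-y^{k+1}\in\hat\partial q(u^k).\tag{3.1}$$

Thus $y^{k+1}$ is an exact first order multiplier for the perturbed program that $x^k$ solves. Damping the update would extend the argument of theorem 4.1 to the quadratic penalty. It would also destroy this property, on which the high orders of convergence depend.

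The next statement is of a known kind (cf. Dolgopolik 2024). It shows that the existence of a multiplier cannot be dispensed with.

**Theorem 3.1.** Let $q$ be lower semicontinuous at $0$, and let $\Phi$ be any penalty function. If $\{y^k\}$ converges, its limit belongs to $Y_c$.

Proof. We have $\nabla\Phi(u^k)\to0$. Also $|\nabla\Phi(u)|\ge\Phi(u)/|u|$, which by convexity is bounded away from zero outside each neighborhood of $0$. Hence $u^k\to0$. Since $g_c(y^k)\ge q(u^k)+(y^k,u^k)$, we get $\liminf g_c(y^k)\ge\bar f$. The upper semicontinuity of $g_c$ finishes the proof. QED

We call $\Phi$ *universal* if, for every program having a $\Phi$-multiplier, there is a $\bar c$ such that every sequence $\{y^k\}$ generated with $c\ge\bar c$ converges.

**4. Convergence of the method of multipliers.** In the following theorem, step (2) may be relaxed to

$$L_c(x^k,y^k)\le g_c(y^k)+\tau\Phi(u^k),\tag{4.1}$$

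with a fixed $\tau\ge0$.

**Theorem 4.1.** Let $\Phi=\phi(|\cdot|)$ have index at most $p<2$. Suppose that $Y_\rho\ne\emptyset$ and $c>2(\rho+\tau)/(2-p)$, so that

$$\kappa=\frac{2(c-\rho-\tau)}{pc}-1>0.$$

Then for every $y^0$ and every $z\in Y_\rho$

$$|y^{k+1}-z|^2\le|y^k-z|^2-\kappa|y^{k+1}-y^k|^2.\tag{4.2}$$

The sequence $\{y^k\}$ converges to a point $y^\infty\in Y_c$, $f(x^k)\to0$, and $f_0(x^k)\to\bar f$. If $C\subseteq\mathbb R^n$ is closed, $f_0$ is lower semicontinuous and $f$ is continuous, every cluster point of $\{x^k\}$ solves (P).

Proof. Write $r_k=|u^k|$, $j_k=|y^{k+1}-y^k|=c\phi'(r_k)$, and $G_k=\bar f-g_c(y^k)\ge0$. For any $\lambda\ge0$ and $z\in Y_\lambda$,

$$f_0(x^k)+(z,u^k)+\lambda\phi(r_k)\ge\bar f.$$

On the other hand, (4.1) says that

$$f_0(x^k)+(y^k,u^k)+(c-\tau)\phi(r_k)\le\bar f-G_k.$$

Subtracting,

$$(y^k-z,u^k)\le-(c-\lambda-\tau)\phi(r_k)-G_k.\tag{4.3}$$

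Since $\Phi$ is radial, $y^{k+1}-y^k=\gamma_ku^k$ with $\gamma_k=c\phi'(r_k)/r_k$, where we take $\gamma_k=0$ if $r_k=0$. Hence

$$|y^{k+1}-z|^2=|y^k-z|^2+2\gamma_k(y^k-z,u^k)+j_k^2.\tag{4.4}$$

From $\phi\le r\phi'\le p\phi$ we obtain

$$j_k^2/(pc)\le\gamma_k\phi(r_k)\le j_k^2/c.\tag{4.5}$$

Now (4.2) follows from (4.3)–(4.5) with $\lambda=\rho$.

Consequently $\{y^k\}$ is bounded and $\sum j_k^2<\infty$. As $\phi'$ is nondecreasing and positive on $(0,\infty)$, $r_k\to0$. The first two inequalities of the proof give, for $z\in Y_\rho$,

$$-|z|r_k-\rho\phi(r_k)\le f_0(x^k)-\bar f\le|y^k|r_k.$$

Thus $f_0(x^k)\to\bar f$, and the assertion on cluster points of $\{x^k\}$ follows.

By (4.3), $G_k\le|y^k-z|r_k\to0$. So any cluster point $y^\infty$ of $\{y^k\}$ lies in $Y_c$, by upper semicontinuity. It need not lie in $Y_\rho$. However, (4.3)–(4.5) with $\lambda=c$, together with $\tau<c$, give

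$$|y^{k+1}-y^\infty|^2\le|y^k-y^\infty|^2+3j_k^2.$$

Since $\sum j_k^2<\infty$ and a subsequence tends to $y^\infty$, the whole sequence does. QED

By (4.2), the number of indices with $|f(x^k)|\ge\varepsilon$ is at most

$$\frac{d(y^0,Y_\rho)^2}{\kappa c^2\phi'(\varepsilon)^2},$$

whatever the dimensions. This is $O(\varepsilon^{2-2p})$ for $|u|^p/p$, and $O(\log^2(1/\varepsilon))$ for $\Phi_*$. If $C$ is finite, the method terminates.

Theorems 2.1, 3.1 and 4.1 together identify the programs that some method of this kind can solve.

**Corollary 4.2.** Let $C\subseteq\mathbb R^n$ be compact and let $f_0,f$ be continuous. The following are equivalent.

(i) For some penalty function, some $c$ and some $y^0$, the method generates a convergent sequence $\{y^k\}$.

(ii) $\hat\partial q(0)\ne\emptyset$.

(iii) For some radial penalty function and all large $c$, every sequence $\{y^k\}$ generated by the method converges.

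If $q$ is definable, the penalty function in (iii) can be taken to be $\Phi_*$.

The orders of convergence found by Luque (1986, th 4.2) also survive without convexity.

**Theorem 4.3.** In theorem 4.1 let $\tau=0$, $\Phi=|\cdot|^p/p$ and $s=1/(p-1)$. Suppose that, for some $a,t>0$, one has $d(y,Y_\rho)\le a|u|^t$ whenever $u\ne0$, $-y\in\hat\partial q(u)$, and $(u,q(u),y)$ is near $(0,\bar f,y^\infty)$. Put $d_k=d(y^k,Y_\rho)$. Unless the method terminates, for all large $k$

$$d_{k+1}\le a\left(\frac{d_k}{c\sqrt\kappa}\right)^{st}.$$

If $st=1$, one also has $d_{k+1}\le a(a^2+\kappa c^2)^{-1/2}d_k$ for these $k$.

Proof. By (3.1), $d_{k+1}\le a|u^k|^t=a(j_k/c)^{st}$ for large $k$. By (4.2), $d_{k+1}^2+\kappa j_k^2\le d_k^2$. Eliminating $j_k$ gives both estimates. QED

**5. Necessity of the conditions on the penalty.** Theorem 4.1 assumes that $\Phi$ is radial and that its index is less than two. We show that each assumption is needed.

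We use the theorem of Kakutani (1939): if a real normed space has dimension at least three, and each two dimensional subspace is the range of a linear projection of norm one, then the norm comes from an inner product.

**Theorem 5.1.** Let $m\ge3$, and let $\Phi$ be a penalty function that is not radial. Take $f_0=0$ and $f(x)=x$, so that $0\in Y_0$ whenever $0\in C\subseteq\mathbb R^m$.

(i) There is such a set $C$, with at most four points, with the following property. For every $c>0$ and all $y^0$ in an open half-space, no $x^k$ is feasible and $|y^k|\to\infty$.

(ii) If $\Phi$ is positively homogeneous of some degree, there are such a set $C$, consisting of at most three segments, and a vector $\nu\ne0$, such that $\{y^k\}$ is unbounded whenever $c>0$ and $(y^0,\nu)>0$.

Proof. Consider the property

(B) if two or three nonzero vectors have $0$ in their convex hull, so do their images under $\nabla\Phi$.

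We first show that (B) forces $\Phi$ to be radial.

Applied to $u$ and $-tu$, $t>0$, (B) says that $\nabla\Phi(-tu)$ is a negative multiple of $\nabla\Phi(u)$. Using this twice, $\nabla\Phi(tu)$ is a positive multiple of $\nabla\Phi(u)$. Let $\|\cdot\|$ be the gauge of the convex body $\{\Phi\le1\}$. By the implicit function theorem it is $C^1$ away from zero. Its gradient at $u$ is parallel to $\nabla\Phi(u/\|u\|)$, hence to $\nabla\Phi(u)$.

It follows that the gradients of $\Phi$ and of $u\mapsto\|-u\|$ are normal to the connected hypersurfaces $\{\|u\|=r\}$. Both functions are therefore constant on each of them. Thus $\Phi=\phi(\|\cdot\|)$ with $\phi$ strictly increasing, and $\|-u\|=a\|u\|$ for a constant $a>0$. Since $a^2=1$, the gauge is a norm.

Let $E$ be a two dimensional subspace. Choose nonzero $v_1,v_2\in E$ with $(\nabla\Phi(v_1),v_2)=0$. Because $(\nabla\Phi(v_i),v_i)>0$, these vectors form a basis of $E$, and their gradients span a two dimensional subspace $W$.

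Let $u=a_1v_1+a_2v_2$ with $a_1a_2\ne0$. Applying (B) to $u,-a_1v_1,-a_2v_2$ gives a vanishing convex combination of three gradients. The last two are independent and lie in $W$, so $\nabla\Phi(u)\in W$. By continuity $\nabla\Phi(E)\subseteq W$.

Since $(\nabla\Phi(u),u)>0$ for $u\ne0$, we have $E\cap W^\perp=\{0\}$, and so $\mathbb R^m=E\oplus W^\perp$. For $u\in E$ and $w\in W^\perp$, convexity gives $\Phi(u+w)\ge\Phi(u)$. Hence the projection on $E$ along $W^\perp$ has norm one. By Kakutani's theorem, $\Phi$ is radial.

Under the hypotheses of the theorem, (B) must therefore fail. By separation there are two or three vectors $u_i$, convex weights $\theta_i$, and a vector $\nu$ such that $\sum\theta_iu_i=0$ and $(\nabla\Phi(u_i),\nu)>0$ for every $i$. For small $\varepsilon>0$ the vectors $w_i=u_i-\varepsilon\nu$ satisfy

$$\sum_i\theta_iw_i=-\varepsilon\nu,\qquad\mu=\min_i(\nabla\Phi(w_i),\nu)>0.$$

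For (i), let $C$ consist of $0$ and the $w_i$. If $\varepsilon(y^k,\nu)>c\max_i\Phi(w_i)$, then

$$\sum_i\theta_iL_c(w_i,y^k)<0=L_c(0,y^k).$$

So $x^k$ is one of the $w_i$, and $(y^{k+1},\nu)\ge(y^k,\nu)+c\mu$. Induction proves (i).

For (ii), let $C$ be the union of the segments $[0,w_i]$. By homogeneity $(\nabla\Phi(u),\nu)>0$ on $C\setminus\{0\}$, so $(y^k,\nu)$ is nondecreasing. For each $k$, some $i$ therefore has $(y^k,w_i)\le-\varepsilon(y^0,\nu)$. Since $\Phi(tw_i)=o(t)$, there is a $\delta>0$ with $g_c(y^k)\le-\delta$ for all $k$. Hence $|y^k||u^k|\ge\delta$. If $\{y^k\}$ were bounded, $\{u^k\}$ would stay away from zero, and $(y^k,\nu)$ would grow by at least a fixed amount at each step. This is a contradiction. QED

For example, take $\Phi(u)=\sum|u_i|^p/p$ on $\mathbb R^3$ with $p\ne2$. The three cyclic permutations of $(2,-1,-1)$ add up to zero. Each of their gradients has inner product $2^{p-1}-2\ne0$ with $(1,1,1)$, so (B) fails.

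**Theorem 5.2.** Let $\Phi=\phi(|\cdot|)$ have index at least $2$. There is a program with $C\subseteq\mathbb R$ closed, continuous data and $0\in Y_1$, on which the method has a cycle of two infeasible points for every $c\ge3$.

Proof. The function $\iota(r)=r\phi'(r)/\phi(r)$ is continuous on $(0,\infty)$. If $\iota(r_1)\ge2$ for some $r_1$, let $D=\{r_1\}$. Otherwise $\iota(r_n)\to2$ along a monotone sequence tending to $0$ or to $\infty$. Thin this sequence so that the ratio of the larger to the smaller of two consecutive terms is at least $5$ and tends to $\infty$, and let $D$ be its set of terms.

Put $C=\{0\}\cup D\cup(-D)$, $f_0(x)=-\phi(|x|)$, and $f(x)=xe$, where $e$ is a unit vector. Then $\bar f=0$ and $0\in Y_1$.

Given $c\ge3$, choose $r\in D$ such that $\iota(r)\ge2-1/c$ and every smaller element of $D$ is at most $r/(2c)$. With $y^0=-\frac c2\phi'(r)e$,

$$L_c(x,y^0)=(c-1)\phi(|x|)-\tfrac c2\phi'(r)x.$$

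At $x=r$ this is at most

$$r\phi'(r)\left[\frac{c(c-1)}{2c-1}-\frac c2\right]=-\frac{c\,r\phi'(r)}{2(2c-1)}<-\frac14r\phi'(r).$$

For $x\le r/(2c)$ it is at least $-\frac14r\phi'(r)$. For $x\ge5r$ it is positive, because $\phi(x)\ge\phi'(r)(x-r)\ge\frac45\phi'(r)x$ and $c\ge3$. Hence $x^0=r$ and $y^1=-y^0$. By symmetry $x^1=-r$ and $y^2=y^0$. QED

**Theorem 5.3.** Let $m\ge3$. A penalty function $\Phi$ on $\mathbb R^m$ is universal if and only if

$$\Phi(u)=\phi(|Au|),\qquad A\text{ invertible},\qquad\sup_{r>0}\frac{r\phi'(r)}{\phi(r)}<2.$$

In particular, no separable penalty function is universal.

Proof. Sufficiency is theorem 4.1. Necessity follows from theorems 5.1 and 5.2.

Suppose that $\Phi(u)=\sum\psi_i(u_i)$ is radial. Then $\nabla\Phi(u)$ is a positive multiple of $A^TAu$ for $u\ne0$. Taking $u$ on the coordinate axes shows that $A^TA$ is diagonal, say with entries $a_i$. Thus $\psi_i'(u_i)/(a_iu_i)=\psi_l'(u_l)/(a_lu_l)$ for $i\ne l$ and all nonzero $u_i,u_l$. These quotients are therefore constant. So $\Phi$ is quadratic, and its index is $2$. QED

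For powers, failure is not confined to special starting points, and the bound on $c$ in theorem 4.1 cannot be lowered.

**Theorem 5.4.** Let $m=1$ and $\Phi(u)=|u|^p/p$, with $p>1$. There is a program with $C$ compact, continuous data and $0\in Y_1$, having the following property. Whenever $(2-p)c<2$, for almost every $y^0$ all sequences generated by the method satisfy $\inf_k|f(x^k)|>0$. For $p\ge2$ this covers every $c>0$.

Proof. Let $a_n=(n!)^{-1/(p-1)}$, $C=\{0\}\cup\{\pm a_n\mid n\ge3\}$, $f(x)=x$, and $f_0(x)=-|x|^p/p$. If $c<1$, then $L_c(\cdot,y)$ is strictly concave, and its minimizers lie in $\{\pm a_3\}$. So let $c\ge1$, and suppose that $\inf_k|u^k|=0$.

For $n\ge3$, let $k$ be the first index with $|u^k|\le a_{n+1}$. Comparing $x^k$ with the better of the points $\pm a_n$ gives

$$-|y^k|a_{n+1}\le L_c(x^k,y^k)\le-|y^k|a_n+(c-1)a_n^p/p.$$

Each earlier step changed the multiplier by $\pm c/l!$ with $l\le n$. Thus $y^k-y^0$ is an integer multiple of $c/n!$, and

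$$d(n!\,y^0/c,\ \mathbb Z)\le\frac{n!\,|y^k|}c\le\frac{c-1}{pc}\cdot\frac1{1-a_{n+1}/a_n}.$$

The right side tends to $(c-1)/(pc)$, which is less than $1/2$ by hypothesis. So the sequence $n!\,y^0/c$ is not uniformly distributed modulo one.

By a theorem of Weyl (1916), for any increasing sequence of integers $b_n$, the sequence $b_nt$ is uniformly distributed modulo one for almost every $t$. Hence $y^0$ lies in a null set. QED

Replacing $f(x)$ by $xe$, with $e$ a unit vector, gives the same example for any $m$. Together with theorem 5.1(ii), this shows that when $m\ge3$, a homogeneous penalty that is not universal fails on a fixed compact program for every $c$, from starting points arbitrarily near a multiplier.

**6. Convergence with local minimization.** In this section $C\subseteq\mathbb R^n$ is closed, convex and semialgebraic, with normal cones $N_C(x)$. The functions $f_0,f$ are real analytic on $\mathbb R^n$. Let $V$ be a closed ball. The symbols $q$, $\bar f$ and $\bar X$ now denote the perturbation function, the optimal value and the solution set of (P) with $C$ replaced by $C\cap V$. We assume

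(A1) $\bar X$ is nonempty and lies in the interior of $V$.

(A2) There is a $\bar y$ with $-\bar y\in\hat\partial q(0)$.

By corollary 4.2, (A2) is necessary for the multipliers to converge with any penalty function, even under exact minimization over $C\cap V$.

Let $L_0$ be the ordinary Lagrangian. We call $(x,y)$ a Kuhn–Tucker pair if $x\in C$, $f(x)=0$ and $-\nabla_xL_0(x,y)\in N_C(x)$. Step (2) is replaced by the search for an $x^k\in C\cap V$ such that

$$d(-\nabla_xL_c(x^k,y^k),\,N_C(x^k))\le\sigma|f(x^k)|,\tag{6.1}$$

$$L_c(x^k,y^k)\le L_c(x^{k-1},y^k)\quad\text{if }k\ge1.\tag{6.2}$$

**Theorem 6.1.** Assume (A1) and (A2), and let $R,\sigma>0$ be arbitrary. There is a $\beta>1$ such that, for $\Phi=\Phi_*$ and for each $\Phi=|\cdot|^p/p$ with $1<p<\beta$, there are $\delta,\bar c>0$ with the following property. Let $c\ge\bar c$ and $|y^0-\bar y|\le R$. Then points satisfying (6.1), (6.2) and $L_c(x^0,y^0)\le\bar f+\delta$ exist at every step. However they are chosen, the following hold.

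(i) $|y^{k+1}-\bar y|^2\le|y^k-\bar y|^2-\frac12|y^{k+1}-y^k|^2$.

(ii) $d(x^k,\bar X)\to0$, and every cluster point of $\{(x^k,y^k)\}$ is a Kuhn–Tucker pair.

(iii) Suppose also that every Kuhn–Tucker pair $(x,y)$ with $x\in\bar X$ has $y=\bar y$. Then $y^k\to\bar y$. If $\Phi=\Phi_*$, there are $a,b>0$ such that, for all large $k$ with $y^k\ne\bar y$,

$$d(x^k,\bar X)+|y^{k+1}-\bar y|\le a\exp(-b/|y^k-\bar y|).$$

Proof. Call $(x,y,y^+)$ *admissible* if $x\in C\cap V$, $|y-\bar y|\le R$, $y^+=y+\gamma f(x)$ for some $\gamma\ge0$, and there is a vector

$$v\in\nabla_xL_0(x,y^+)+N_C(x)\quad\text{with}\quad|v|\le\sigma|f(x)|.$$

This definable condition involves neither $\Phi$ nor $c$. Since $\nabla_xL_c(x^k,y^k)=\nabla_xL_0(x^k,y^{k+1})$, (6.1) makes $(x^k,y^k,y^{k+1})$ admissible as long as $|y^k-\bar y|\le R$. Write $u=f(x)$, $r=|u|$, $j=|y^+-y|$, and $e=u/r$ when $r>0$. Below, $U$ denotes a set $\{x\mid d(x,\bar X)\le\eta\}$, $\eta>0$, which lies in the interior of $V$ and on which $r\le1$. It will be shrunk several times.

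*Step 1: the update is bounded.* We claim that $U$ can be chosen so that admissible triples with $x\in U$ and $r>0$ satisfy

$$(y^+-\bar y,e)\le1.\tag{6.3}$$

Suppose not. Facts (b) and (c) of section 2 then give a definable $C^1$ curve of admissible triples violating (6.3), with corresponding vectors $v$, along which $d(x,\bar X)\to0$. Since $r>0$ and $r\to0$, we may use $r$ as the parameter. The functions $x$ and $e$ are bounded, so $rx'\to0$ and $re'\to0$. Also $u'=e+re'$ and $(e,e')=0$.

Every vector of $N_C(x(r))$ is orthogonal to $x'(r)$, because the curve lies in $C$. Therefore

$$\frac d{dr}L_0(x,\bar y)=(v,x')-(y^+-\bar y,u')=(v,x')-(y^+-\bar y,e)-(y-\bar y,re').$$

The first and last terms on the right tend to zero, and the middle term is less than $-1$. As $L_0(x,\bar y)\to\bar f$, integration gives

$$q(u)+(\bar y,u)\le L_0(x,\bar y)\le\bar f-r/2$$

for small $r$. This contradicts (A2), and proves the claim.

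Since $(y^+-\bar y,e)=(y-\bar y,e)+j$, (6.3) gives $j\le R+1$. Hence $y^+$ lies in the closed ball $B$ of radius $2R+1$ about $\bar y$. Both facts are trivial when $r=0$.

*Step 2: a power estimate.* Put

$$\Delta(x,y)=d(-\nabla_xL_0(x,y),N_C(x))+|f(x)|.$$

The function $L_0$, extended by $+\infty$ outside $C\times\mathbb R^m$, is subanalytic and is continuous on its closed domain. The Łojasiewicz inequality of Bolte et al. (2007, th 3.1) therefore applies. It gives, around each Kuhn–Tucker pair $(\hat x,\hat y)$, numbers $M$ and $\theta\in(0,1)$ with

$$|L_0(x,y)-L_0(\hat x,\hat y)|^\theta\le M\Delta(x,y)\qquad(x\in C).$$

The same holds around any other point of $C\times\mathbb R^m$, since $\Delta$ is there locally bounded away from zero. Now $L_0=\bar f$ on the compact set $\bar X\times B$. Taking a finite cover and shrinking $U$, we obtain single numbers $M$ and $\theta$ such that

$$|L_0(x,y)-\bar f|^\theta\le M\Delta(x,y)\quad\text{on }(C\cap U)\times B.\tag{6.4}$$

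For an admissible triple, $\Delta(x,y^+)\le(1+\sigma)r$. We combine this with (2.2), which applies because $q$ is definable, and shrink $U$ again. There are then $\beta>1$ and $M_1$ such that admissible triples with $x\in U$ satisfy

$$|L_0(x,y^+)-\bar f|\le M_1r^\beta,\qquad L_0(x,\bar y)\ge\bar f-M_1r^\beta.\tag{6.5}$$

Subtracting,

$$(y^+-\bar y,u)\le2M_1r^\beta.\tag{6.6}$$

*Step 3: one iteration.* Let $\Phi=\phi(|\cdot|)$ be as in the statement. Then $r^\beta=o(\phi(r))$, so we may shrink $U$ until $2M_1r^\beta\le\phi(r)/4$ on it. Let $c\ge1$, and consider an admissible triple with $x\in U$ and $y^+=y+c\nabla\Phi(u)$. By (6.6), and because $\gamma\phi(r)\le j^2/c$,

$$|y^+-\bar y|^2=|y-\bar y|^2+2\gamma(y^+-\bar y,u)-j^2\le|y-\bar y|^2-\tfrac12j^2.\tag{6.7}$$

*Step 4: the iterates stay in $U$.* There are $\delta>0$ and $\bar c\ge1$ such that

$$c\ge\bar c,\quad|y-\bar y|\le R,\quad x\in C\cap V,\quad L_c(x,y)\le\bar f+\delta\quad\Longrightarrow\quad x\in U.\tag{6.8}$$

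Otherwise, letting $\delta\to0$ and $c\to\infty$, we would obtain points outside $U$ that accumulate at a feasible point of $C\cap V$ with value at most $\bar f$. That point would belong to $\bar X$, which is impossible.

For the triples of step 3, $c\phi'(r)=j\le R+1$. So $r$ tends to zero uniformly as $c\to\infty$. By (6.5), after enlarging $\bar c$,

$$L_c(x,y^+)=L_0(x,y^+)+c\phi(r)\le\bar f+M_1r^\beta+(R+1)r\le\bar f+\delta.\tag{6.9}$$

Suppose now that $|y^k-\bar y|\le R$ and $L_c(x^k,y^k)\le\bar f+\delta$, as is true for $k=0$. Then $x^k\in U$ by (6.8). By (6.7), (6.9) and (6.2), both inequalities hold with $k+1$ in place of $k$. This proves (i).

At each step, a minimizer of $L_c(\cdot,y^k)$ over $C\cap V$ has value at most $\bar f$. By (6.8) it is interior to $V$, so it satisfies (6.1) as well as (6.2). Thus the required points exist.

*Step 5: conclusions.* By (i), $y^{k+1}-y^k\to0$, and hence $u^k\to0$. By (6.5), $f_0(x^k)\to\bar f$. So all cluster points of $\{x^k\}$ lie in $\bar X$. Passing to the limit in (6.1) completes (ii).

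For (iii), let $P_C$ be the projection on $C$, and consider the continuous definable function

$$h(x,y)=|x-P_C(x-\nabla_xL_0(x,y))|+|f(x)|$$

on the compact set $(C\cap U)\times B$. Since $P_C$ is nonexpansive, $h\le\Delta$. The zeros of $h$ are Kuhn–Tucker pairs. By (6.4) they have $x\in\bar X$, and therefore $y=\bar y$.

If $h$ and $h_1$ are continuous definable functions on a compact set, and $h_1$ vanishes wherever $h$ does, then $|h_1|\le M_2|h|^t$ for some $M_2,t>0$ (Bierstone and Milman 1988, th 6.4). Thus

$$d(x^k,\bar X)+|y^{k+1}-\bar y|\le M_2\big((1+\sigma)|u^k|\big)^t,$$

and $y^k\to\bar y$. Finally, (i) gives $c\phi'(|u^k|)\le\sqrt2\,|y^k-\bar y|$. For $\phi=\phi_*$ and large $k$, (2.1) then yields $|u^k|\le\exp(-c/(3|y^k-\bar y|))$. QED

Inequality (6.6) with $\beta=2$ is the weak Minty condition of Diakonikolas et al. (2021), which is usually imposed as a hypothesis. Here it is deduced with some exponent $\beta>1$, and the penalty function is chosen to dominate every such power.

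Consider an analytic program with equalities and inequalities, written with slack variables. Let $\bar x$ be a strict local minimizer at which the active constraint gradients are linearly independent, and let $V$ be a small ball about it. Then the Kuhn–Tucker multiplier is unique, and $q$ is differentiable at $0$ (Rockafellar and Wets 1998, cor 10.14). All of theorem 6.1 applies, and with $\Phi_*$ the multipliers converge with every Q-order.

No single power can do this for all such programs. Take

$$\text{minimize }x_1^{2l}+x_1x_2,\quad\text{subject to }x_2=0.$$

Near zero, $q(u)$ is a negative multiple of $|u|^{2l/(2l-1)}$. So there is no multiplier for $|u|^p/p$ when $p>2l/(2l-1)$. By theorem 3.1, with exact minimization over $V$ the sequence $\{y^k\}$ then fails to converge for every $c$ and every $y^0$. For the quadratic penalty this happens already when $l=2$.
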